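# Tail rigidity and spurious maxima in reference-ratio categorical regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-ratio models extend a binary link to $J$ nominal categories by normalizing its odds against a fixed reference. Heavy-tailed links can keep the maximum likelihood estimator finite on separated data, but they lose concavity. We determine when they retain a weaker property. Among links whose log odds have a continuous positive derivative, call a link benign if, for every design, the correctly specified expected log-likelihood is nonincreasing along rays from the true parameter. For $J=2$ every link is benign. For $J\ge3$ we prove that benign odds are asymptotic to an exponential or a pure power in the right tail and decay at least exponentially in the left tail. Every link that is not benign, including probit, complementary log-log, Cauchit and Student $t$, has a design with spurious local maxima that persist as the sample grows. Only logit is benign for all $J$. For each fixed $J$, however, we construct benign links with a power right tail of any prescribed index, and for indices at least one we find exactly how many categories they support. These links admit finite maximizers on some completely separated data. Strictly inside their parameter range, under correct specification with bounded nondegenerate random covariates, the likelihood equation almost surely has exactly one root for all large samples.

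## 1 Introduction

The reference-ratio models of Peyhardi et al. (2015) turn any binary link into a regression model for nominal responses. They are fitted by Fisher scoring, for example in **GLMcat** (León et al., 2025), and their Student $t$ members have been proposed as robust alternatives to the multinomial logit (Peyhardi, 2020). Fisher scoring is a local method, so its value depends on whether the likelihood has maxima far from the true parameter.

The classical safeguard is concavity (Wedderburn, 1976; Pratt, 1981; see Reid et al., 2012, for multiclass losses). Sablica et al. (2026a) showed that concavity is very restrictive in the reference-ratio family. For $J\ge3$ it forces asymptotically linear log odds in the right tail. It forces the logit link if it is required for all $J$, or for the model in which no predictor is fixed. They also showed that regularly varying odds can give a finite maximizer under complete separation, in contrast to the models of Albert and Anderson (1984) and Sablica et al. (2026b). Robustness to separation through regular variation therefore costs concavity.

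Loss of concavity need not be harmful. Nonconvex criteria can have many local optima on arbitrary data (Auer et al., 1996), but under correct specification a monotone binary model has a population gradient that points towards the truth. Mei et al. (2018) use this fact for squared error loss. Correct specification is not always enough, as mixtures of three Gaussians show (Jin et al., 2016). Even a unimodal population likelihood can leave extra roots far out in large samples, as in the Cauchy location model (Reeds, 1985). We ask which of these behaviours occurs in reference-ratio regression.

The answer shows how far the results of Sablica et al. (2026a) can be extended. Both of their characterizations of logit remain true when concavity is weakened to the absence of spurious population maxima, in the sense of Definition 1. Each of the other links they study has such maxima with three categories. For fixed $J\ge3$, the weaker property excludes every heavy left tail, and every right tail other than an exponential or a pure power. The power case cannot be excluded. For example, the odds transform
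$$
g(s)=\begin{cases}1+s,& s\ge0,\\ e^s,& s<0,\end{cases}\tag{1}
$$
has the right-tail index of the Cauchit link, and it is free of spurious population maxima for every design exactly when $J\le6$.

Throughout, a *link* is a centered odds transform $\tau=e^\lambda$, where $\lambda:\mathbb R\to\mathbb R$ is a continuously differentiable bijection with $\lambda'>0$ and $\lambda(0)=0$. Its distribution function is $\tau/(1+\tau)$, and *logit* means $\lambda(s)=\kappa s$ for some $\kappa>0$. Put $m=J-1$. For predictors $\gamma\in\mathbb R^m$ and reference predictor $\gamma_J=0$, the response probabilities are
$$
h_j(\gamma)=\frac{\tau(\gamma_j)}{T(\gamma)},\qquad T(\gamma)=\sum_{k=1}^J\tau(\gamma_k).
$$

A *design* consists of finitely many rows with positive weights $\pi_i$. Row $i$ has predictors $Z_i^{\mathrm T}\beta$, where $Z_i\in\mathbb R^{p\times m}$, and the columns of all the $Z_i$ together span $\mathbb R^p$. A design is *standard* if each nonreference category has its own intercept and its own slopes on a common covariate vector. For a true parameter $\beta^*$, the expected log-likelihood is
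$$
Q(\beta)=\sum_i\pi_i\sum_{j=1}^J h_j(Z_i^{\mathrm T}\beta^*)\log h_j(Z_i^{\mathrm T}\beta).
$$
Let $d(\gamma^*,\gamma)=\sum_jh_j(\gamma^*)\log\{h_j(\gamma^*)/h_j(\gamma)\}$. Then $Q(\beta^*)-Q(\beta)=\sum_i\pi_i\,d(Z_i^{\mathrm T}\beta^*,Z_i^{\mathrm T}\beta)$, and $\beta^*$ is the unique global maximizer of $Q$. We write $\ell_n$ for the log-likelihood of $n$ observations.

The four lemmas are proved in the Supplementary Material.

## 2 Spurious maxima

**Definition 1 (Wells, traps and benign links).** A *well* of a continuous function $f$ is a nonempty compact set $C$ with $\min_Cf<\min_{\partial C}f$. A *trap* is a well of $-Q$ that does not contain $\beta^*$, and the maximizers of $Q$ on a trap are *spurious maxima*. A link is *$J$-benign* if, for every design with $J$ categories and every $\beta^*$, the function $Q$ is nonincreasing along every ray from $\beta^*$.

Every strict local maximizer other than $\beta^*$ is a spurious maximum. Wells survive small uniform perturbations, so traps also affect the sample likelihood. Suppose rows are sampled independently with probabilities $\pi_i$ and responses follow the model. Then $\ell_n/n\to Q$ uniformly on compact sets, almost surely. For all large $n$, each trap therefore contains a local maximizer of $\ell_n$ whose log-likelihood is below $\ell_n(\beta^*)$ by an amount of order $n$.

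For $\gamma^*,\gamma\in\mathbb R^m$, write $\tau_j=\tau(\gamma_j)$, $\tau_j^*=\tau(\gamma_j^*)$, $T=T(\gamma)$ and $T^*=T(\gamma^*)$. Define
$$
w_j=(\gamma_j^*-\gamma_j)\lambda'(\gamma_j),\qquad
G(\gamma^*,\gamma)=\sum_{j=1}^J\{h_j(\gamma^*)-h_j(\gamma)\}w_j ,
$$
so that $w_J=0$. Differentiation gives
$$
(\beta^*-\beta)^{\mathrm T}\nabla Q(\beta)=\sum_i\pi_i\,G(Z_i^{\mathrm T}\beta^*,Z_i^{\mathrm T}\beta),\tag{2}
$$
and clearing denominators gives
$$
TT^*G=\sum_{1\le j<l\le J}(\tau_j^*\tau_l-\tau_l^*\tau_j)(w_j-w_l).\tag{3}
$$

A single negative value of $G$ produces a trap in a standard design. The construction uses additional rows to hold the parameter near a line.

**Lemma 1 (Pinning).** *Let $f$ and $P\ge0$ be continuous on a Euclidean space, and suppose that the zero set of $P$ is an affine subspace $V$. If $C$ is a well of $f|_V$, then there is a set $C'$ with $C'\cap V=C$ that is a well of $f+NP$ for all large $N$.*

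**Lemma 2 (Quadratic limits).** *Let $\mathcal K$ be the convex cone generated by the functions $M\mapsto d(a,a+Mu)$ on $\mathbb R^{m\times m}$, with $a,u\in\mathbb R^m$. Its closure $\bar{\mathcal K}$ under locally uniform convergence contains $(Mu)_k^2$ and $\{(Mu)_j-(Mu)_k\}^2$ for all $u$, $j$ and $k$.*

**Proposition 1 (Criterion for traps).** *For a link and $J\ge2$, the following statements are equivalent.*

*(a) $G\ge0$ on $\mathbb R^m\times\mathbb R^m$.*

*(b) The link is $J$-benign.*

*(c) No design has a trap, for any $\beta^*$.*

*(d) No standard design with $2m$ covariates has a trap, for any $\beta^*$.*

*For $J=2$, they hold for every link.*

*Proof.* Equation (2) shows that (a) implies (b). Assume (b), and let $\beta$ maximize $Q$ on a compact set $C$ with $\beta^*\notin C$. The segment from $\beta$ to $\beta^*$ meets $\partial C$ at a point where $Q$ is at least $Q(\beta)$. This gives (c), which implies (d). For $J=2$, the right side of (3) is $(\tau_1^*-\tau_1)w_1\ge0$.

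Now let $m\ge2$ and suppose that $G(\gamma^*,\gamma)<0$. Use covariates $(a,u)\in\mathbb R^{2m}$ and predictors $b+Aa+Mu$, with true parameter $(b,A,M)=(0,I,0)$. On the subspace $V=\{b=0,A=I\}$, the row $(a,u)$ contributes the divergence $d(a,a+Mu)$.

Put $F(M)=d\{\gamma^*,\gamma^*+M(\gamma-\gamma^*)\}$. The function $t\mapsto F(tI)$ has derivative $G(\gamma^*,\gamma)<0$ at $t=1$. It tends to infinity with $t$, because some category probability tends to zero. It therefore has a well $[1,t_1]$. With $e_j$ the unit vectors, Lemma 2 shows that
$$
P(M)=\sum_{j\ne k}\Big[(Me_j)_k^2+\big\{(Me_j+Me_k)_j-(Me_j+Me_k)_k\big\}^2\Big]
$$
belongs to $\bar{\mathcal K}$. Its zero set is $\{tI:t\in\mathbb R\}$. By Lemma 1, some $F+NP\in\bar{\mathcal K}$ has a well that excludes $M=0$. The same set is a well of a sufficiently close element of $\mathcal K$, which is the divergence on $V$ of a finite weighted set of rows. It remains a well after adding the rows $(0,e_j)$ with small weights.

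Finally, the rows $(a,0)$ with $a\in\{0,e_1,\dots,e_m\}$ have total divergence zero exactly on $V$. Giving them a large weight and applying Lemma 1 again yields a standard design of full rank with a trap. Thus (d) implies (a). ∎

One trap gives exponentially many in higher dimension. Place $r$ copies of the design on disjoint parameter blocks. In each block choose either the trap or a small ball around the true parameter. The products of these sets give $2^r-1$ disjoint traps, with $p$ proportional to $r$.

## 3 Tail rigidity

For $\alpha\ge0$, let $B_\alpha(R)=(R^\alpha-1)/\alpha$ be the Box–Cox transform, with $B_0=\log$. Guerrero and Johnson (1982) used binary models in which $B_\alpha\circ\tau$ is linear. For such odds $w_j=B_\alpha(\tau_j^*/\tau_j)$, so every term of (3) is nonnegative. When $\alpha>0$, however, these odds are defined only on a half-line. The following quantity measures how far a link departs from them.

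**Definition 2 (Defect).** The defect of a link at exponent $\alpha\ge0$ is
$$
K_\alpha=\sup\frac{\{\tau(s^*)-R\tau(s)\}\{B_\alpha(R)-(s^*-s)\lambda'(s)\}}{(R-1)B_\alpha(R)},\tag{4}
$$
where the supremum is over $s,s^*\in\mathbb R$ and $R>0$ with $R\ne1$.

The denominator is positive. Taking $s^*=s\to-\infty$ shows that $K_\alpha\in[0,\infty]$.

### 3.1 Necessary conditions

Let $\psi=\lambda^{-1}$ and
$$
W_x(u)=\frac{\psi(x+u)-\psi(x)}{\psi'(x)}.
$$
This is the value of $(s^*-s)\lambda'(s)$ at $s=\psi(x)$ and $s^*=\psi(x+u)$.

Suppose that the link is $J$-benign with $J\ge3$. Give one category the predictors $(\gamma_j,\gamma_j^*)=(\psi(y),\psi(y+v))$, and give the other $J-2$ nonreference categories the predictors $(\psi(x),\psi(x+u))$. Dividing (3) by $(J-2)e^{x+y}$ yields, for all real $x,y,u,v$,
$$
(e^u-e^v)\{W_y(v)-W_x(u)\}\le e^{-y}(e^u-1)W_x(u)+\frac{e^{-x}}{J-2}(e^v-1)W_y(v).\tag{5}
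$$
The right side is the contribution of the reference category. It fades as $x$ and $y$ grow, and this forces $W_x$ to converge.

**Lemma 3 (Stabilization of increments).** *If (5) holds for some $J\ge3$, then there is $\alpha\in\mathbb R$ such that, locally uniformly in $u$,*
$$
\frac{\psi'(x+u)}{\psi'(x)}=e^{\alpha u}+O(e^{-x/2})\qquad(x\to\infty).
$$

Limits of increments such as $W_x$ are the subject of de Haan's theory (Bingham et al., 1987, Ch. 3). Here no tail regularity is assumed. Both the limit and its rate follow from the shape of the likelihood.

**Theorem 1 (Tail rigidity).** *Let a link be $J$-benign for some $J\ge3$. Then there are $\alpha\ge0$ and $\kappa>0$ with the following properties.*

*(a) As $s\to\infty$,*
$$
\lambda'(s)=\kappa\,\tau(s)^{-\alpha}\big[1+O\{\tau(s)^{-1/2}\}\big].
$$
*Hence $\tau(s)\sim Ce^{\kappa s}$ for some $C>0$ if $\alpha=0$, and $\tau(s)\sim(\alpha\kappa s)^{1/\alpha}$ if $\alpha>0$.*

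*(b) The defect satisfies $(J-2)K_\alpha\le1$.*

*(c) With $0^0=1$,*
$$
\liminf_{s\to-\infty}\lambda'(s)\ \ge\ \kappa\,(J-2)^\alpha\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}>0 .
$$

*Proof.* (a) Take $\alpha$ from Lemma 3 and put $\varphi(x)=\log\psi'(x)-\alpha x$. Then $\varphi(x+u)-\varphi(x)=O(e^{-x/2})$ uniformly for $0\le u\le1$. Summing over unit steps shows that $\varphi$ has a finite limit $-\log\kappa$ and that
$$
\psi'(x)=\kappa^{-1}e^{\alpha x}\{1+O(e^{-x/2})\}.
$$
Since $\psi$ is unbounded above, $\alpha\ge0$. Setting $x=\lambda(s)$ gives the expansion of $\lambda'$. Integration gives $\psi(x)\sim e^{\alpha x}/(\alpha\kappa)$ if $\alpha>0$, and $\psi(x)=x/\kappa+\text{const}+o(1)$ if $\alpha=0$. These are the stated forms of $\tau$.

(b) By Lemma 3, $W_y(v)=\int_0^v\psi'(y+t)/\psi'(y)\,dt\to B_\alpha(e^v)$ as $y\to\infty$. Take this limit in (5), multiply by $e^x$ and put $R=e^v$. The resulting inequality bounds the ratio in (4) by $1/(J-2)$.

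(c) Fix $\theta>0$ and $s$ with $\theta\tau(s)<1$. In (4), take $R=\theta\tau(s^*)$ and let $s^*\to\infty$. By (a), $B_\alpha(R)/s^*\to\kappa\theta^\alpha$. Thus (b) gives
$$
\frac{1-\theta\tau(s)}{\theta}\Big\{1-\frac{\lambda'(s)}{\kappa\theta^\alpha}\Big\}\le\frac1{J-2}.
$$
Letting $s\to-\infty$, we obtain $\liminf\lambda'(s)\ge\kappa\theta^\alpha\{1-\theta/(J-2)\}$. Choose $\theta=(J-2)\alpha/(1+\alpha)$ if $\alpha>0$, and let $\theta\downarrow0$ if $\alpha=0$. ∎

**Corollary 1 (Standard links).** *For every $J\ge3$, each of the probit, complementary log-log, Cauchit and Student $t_\nu$ links, $\nu>0$, has a trap in some correctly specified standard design with $2(J-1)$ covariates.*

*Proof.* For probit and complementary log-log, $\lambda'(s)\to\infty$ as $s\to\infty$, contrary to Theorem 1(a). For Student $t_\nu$, including Cauchit, $\lambda'(s)\sim\nu/|s|$ as $s\to-\infty$, contrary to Theorem 1(c). Apply Proposition 1. ∎

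### 3.2 The number of categories

Condition (b) of Theorem 1 is sufficient up to one category.

**Theorem 2 (Sufficiency).** *Let $J\ge2$ and $\alpha\ge0$. A link with $(J-1)K_\alpha\le1$ is $J$-benign. If $B_\alpha\circ\tau$ is convex, then $(J-2)K_\alpha\le1$ suffices.*

*Proof.* Fix $\gamma^*$ and $\gamma$. Put $R=T^*/T$, $B=B_\alpha(R)$ and $a_j=\tau_j^*-R\tau_j$. Since $\sum_{j\le m}a_j=R-1$,
$$
T^*G=\sum_{j=1}^ma_jw_j=(R-1)B-\sum_{j=1}^ma_j(B-w_j).
$$
If $R=1$, every $a_jw_j$ is nonnegative. Otherwise (4) gives $a_j(B-w_j)\le K_\alpha(R-1)B$ for each $j$. The first statement follows from Proposition 1.

Suppose that $B_\alpha\circ\tau$ is convex. Its tangent inequality at $\gamma_j$, divided by $\tau_j^\alpha$, reads $w_j\le B_\alpha(\tau_j^*/\tau_j)$. If some $a_j\le0$, then $w_j\le B$ and $a_j(B-w_j)\le0$. The defect bound is then needed for only $J-2$ terms, so $G\ge0$. If all $a_j>0$, then $R>1$ and $\tau_j^*>\tau_j$ for every $j\le m$. All these $w_j$ are then positive, and $G>0$. ∎

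Consider a 3-benign link, with $\alpha$ its exponent from Theorem 1(a). It is benign for all $J\le1+1/K_\alpha$ and for no $J>2+1/K_\alpha$. The case of zero defect gives the two uniqueness statements of Sablica et al. (2026a, Theorem 2 and Section 4.2) under a hypothesis weaker than concavity.

**Corollary 2 (Uniqueness of logit).**

*(a) Logit is the only link that is $J$-benign for every $J$.*

*(b) Fix $J\ge2$ and consider the full normalized-coordinate model, in which all $J$ predictors are arbitrary linear functions of $\beta$. Logit is the only link for which no identifiable design has a trap.*

*Proof.* Logit has both properties by concavity.

(a) Theorem 1 gives $K_\alpha=0$. Let $R$ tend to $\tau(s^*)/\tau(s)$ from either side in (4). This shows that $(s^*-s)\lambda'(s)=B_\alpha\{\tau(s^*)/\tau(s)\}$. At $s=0$ we obtain $\lambda'(0)s^*=B_\alpha\{\tau(s^*)\}$ for all $s^*$. The right side is bounded below if $\alpha>0$. Hence $\alpha=0$ and $\lambda$ is linear.

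(b) The definitions of $d$ and $G$, and identity (3), extend to $\gamma^*,\gamma\in\mathbb R^J$. Suppose that $G(\gamma^*,\gamma)<0$. Take $\beta^*=(1,0)$ and three rows with predictors
$$
\beta_1\gamma^*+\beta_2(\gamma-\gamma^*),\qquad(\beta_2,0,\dots,0),\qquad(\beta_1,0,\dots,0).
$$
On the line $\beta_1=1$, the divergence of the first row has negative derivative at $\beta_2=1$. Adding the second row with a small weight preserves this sign and makes the sum diverge as $\beta_2\to\infty$. A large weight on the third row gives a trap, by Lemma 1.

Absence of traps therefore implies $G\ge0$. Letting $\gamma_l=\gamma_l^*\to-\infty$ for $l\ge3$ shows that a single term of (3) is nonnegative for all values of its four arguments. The link is then benign for every number of categories, and (a) applies. ∎

## 4 Spliced links

We now show that every power allowed by Theorem 1 occurs.

**Definition 3 (Spliced link).** For $\rho,\delta>0$ and $g$ as in (1), let
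$$
\tau_{\rho,\delta}(s)=\delta\,g(s+s_0)^\rho,
$$
where $s_0$ is determined by $\tau_{\rho,\delta}(0)=1$.

These odds are exponential below the level $\delta$ and follow a power of index $\rho$ above it. With $x_+=\max(x,0)$, the sensitivity is $\lambda'(s)=\rho/\{1+(s+s_0)_+\}$. The log-likelihood is not globally concave, since $\log h_J(s,\dots,s)\sim-\rho\log s$ as $s\to\infty$. Define
$$
c_\rho=\frac{\rho^\rho}{(\rho+1)^{\rho+1}}\quad(\rho\ge1),\qquad c_\rho=\frac2\rho\quad(0<\rho<1).
$$

### 4.1 The threshold

**Lemma 4 (Defect of a spliced link).** *The link $\tau_{\rho,\delta}$ satisfies $K_{1/\rho}\le\delta c_\rho$.*

**Theorem 3 (Benign power tails).** *Let $J\ge3$ and $\rho,\delta>0$. The link $\tau_{\rho,\delta}$ is $J$-benign if*
$$
(J-2)\,\delta\,c_\rho\le1.\tag{6}
$$
*For $\rho\ge1$ this condition is also necessary, and equality in (6) gives equality in Theorem 1(c).*

*Proof.* The function $B_{1/\rho}\circ\tau_{\rho,\delta}$ is convex because $g$ is. Lemma 4 and Theorem 2 give sufficiency. The constants in Theorem 1(a) are $\alpha=1/\rho$ and $\kappa=\rho\delta^{1/\rho}$, and $\lambda'=\rho$ in the left tail. For $\rho\ge1$ we have $\alpha^\alpha/(1+\alpha)^{1+\alpha}=c_\rho^{1/\rho}$. Theorem 1(c) thus reads $\rho\ge\rho\{(J-2)\delta c_\rho\}^{1/\rho}$, which is (6). ∎

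Since $c_1=1/4$, the link $g=\tau_{1,1}$ is benign exactly for $J\le6$. The function $g$ itself is familiar as one plus the exponential linear unit of Clevert et al. (2016).

### 4.2 Separation

The power right tail preserves the robustness to separation found by Sablica et al. (2026a). The next example adapts the mechanism of their Section 5.

**Proposition 2 (Finite maximizer under complete separation).** *Let $J\ge3$, $p=2$ and $\tau=\tau_{\rho,\delta}$. Take $N$ observations with predictors $(2\beta_1,\beta_1+\beta_2,0,\dots,0)$ and one with predictors $(\beta_2,0,\dots,0)$, all with response 1. These data are completely separated, and for all large $N$ the likelihood has a finite maximizer.*

*Proof.* At $\beta=(2,1)$ the observed category has the strictly largest predictor in every row, which is complete separation.

Consider a divergent sequence with limiting direction $v$. If $v_2<0$, the last observation has probability tending to zero. If $v_1<0$, or if $v_1=0<v_2$, the same holds for the first $N$ observations. In the remaining case, $v_1>0$ and $v_2\ge0$, we have
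$$
\frac{\tau(\beta_1+\beta_2)}{\tau(2\beta_1)}\longrightarrow\Big(\frac{v_1+v_2}{2v_1}\Big)^\rho\ge2^{-\rho}.
$$
The limit superior of the likelihood at infinity is therefore at most $(1+2^{-\rho})^{-N}$.

At $\beta=(t,-t)$, each of the first $N$ observations has probability $\tau(2t)/\{m+\tau(2t)\}$. Fix $t$ so that this exceeds $(1+2^{-\rho})^{-1}$. For large $N$ the likelihood at this point exceeds the bound at infinity, so the maximum is attained. ∎

### 4.3 Uniqueness of the root

The next result holds on the whole parameter space. It excludes the remote roots that occur in the Cauchy location model.

**Theorem 4 (Unique root).** *Let $J\ge3$ and $\tau=\tau_{\rho,\delta}$ with $(J-2)\delta c_\rho<1$. Let $(Z_i,y_i)$ be independent copies of $(Z,y)$, where $Z$ is bounded, $\mathbb E(ZZ^{\mathrm T})$ is positive definite and $y$ follows the model at $\beta^*$. Then, almost surely, for all large $n$ the function $\ell_n$ has exactly one stationary point $\hat\beta_n$ in $\mathbb R^p$. It is the global maximizer, the gradient flow of $\ell_n$ converges to it from every starting point, and $\hat\beta_n\to\beta^*$.*

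*Proof.* As in Mei et al. (2018), we combine a radial gradient bound with local concavity. A truncation makes the radial bound uniform over $\mathbb R^p$.

We use the following uniform law. A uniformly bounded family of functions, indexed by $\beta\in\mathbb R^p$ and defined by a fixed finite formula in arithmetic operations, comparisons, $\exp$ and $\log$, satisfies the strong law of large numbers uniformly in $\beta$. Indeed, the real exponential field is o-minimal (Wilkie, 1996), so the subgraphs form a Vapnik–Chervonenkis class (Laskowski, 1992), and the family is Glivenko–Cantelli (van der Vaart and Wellner, 1996, Theorems 2.4.3 and 2.6.7).

*Strict positivity.* Choose $\sigma>1$ with $(J-2)\sigma\delta c_\rho\le1$. The link $\tau_{\rho,\sigma\delta}$ is $J$-benign and is a translate of $\sigma\tau$. At translated predictors, its terms in (3) are those of $\tau$, multiplied by $\sigma$ when $l=J$ and by $\sigma^2$ otherwise. Their sum is nonnegative, and hence for $\tau$,
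$$
G\ge\frac{1-\sigma^{-1}}{TT^*}\sum_{j=1}^m(\tau_j^*-\tau_j)w_j.\tag{7}
$$
Each summand is nonnegative, and is positive if $\gamma_j\ne\gamma_j^*$. Let $\Gamma$ be a compact set containing all values of $Z^{\mathrm T}\beta^*$. We claim that, for each $\varepsilon>0$,
$$
\inf\{G(\gamma^*,\gamma):\gamma^*\in\Gamma,\ \|\gamma-\gamma^*\|\ge\varepsilon\}>0.\tag{8}
$$
By continuity, only sequences with $\|\gamma\|\to\infty$ need attention, and we may pass to subsequences. If the largest coordinate $\gamma_j$ tends to infinity, then $\tau_j/T\ge1/J$, $\tau_j^*/\tau_j\to0$ and $w_j\to-\rho$. Otherwise $T$ is bounded and some $\gamma_j\to-\infty$, so that $(\tau_j^*-\tau_j)w_j\to\infty$. In both cases the right side of (7) stays away from zero.

*Radial bound.* Put $\gamma^*=Z^{\mathrm T}\beta^*$ and $\gamma=Z^{\mathrm T}\beta$. One observation contributes $w_y-\sum_jh_j(\gamma)w_j$ to $(\beta^*-\beta)^{\mathrm T}\nabla\ell_n(\beta)$. There is a constant $C$ such that $w_j\ge-C$ and $|h_j(\gamma)w_j|\le C$ on $\Gamma\times\mathbb R^m$. This holds because $w_j$ is unbounded only as $\gamma_j\to-\infty$, where it grows linearly while $h_j\le\tau_j$ decays exponentially. For $L>0$, the contribution is at least the uniformly bounded variable
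$$
X_\beta=\min(w_y,L)-\sum_jh_j(\gamma)w_j.
$$
If all $w_j\le L$, then $\mathbb E(X_\beta\mid Z)=G(\gamma^*,\gamma)$. Otherwise $\mathbb E(X_\beta\mid Z)\ge L\min_{j,\Gamma}h_j-JC$, and we fix $L$ so that this bound is at least one.

Since $Z$ is bounded and $\mathbb E(ZZ^{\mathrm T})$ is positive definite, there is $c>0$ with $\Pr(\|Z^{\mathrm T}v\|\ge c)\ge c$ for all unit vectors $v$. By (8), $\mathbb EX_\beta$ is therefore bounded away from zero on $\|\beta-\beta^*\|\ge\eta$, for each $\eta>0$. The uniform law shows that, almost surely, for all large $n$,
$$
(\beta^*-\beta)^{\mathrm T}\nabla\ell_n(\beta)>0\qquad\text{whenever }\|\beta-\beta^*\|\ge\eta.\tag{9}
$$

*Local concavity.* The function $\lambda'$ is bounded and Lipschitz. It is differentiable except at $-s_0$, where we set $\lambda''=0$. Let $z_j$ be the columns of $Z$, and let $\mathcal I(\gamma)$ be the information matrix for $\gamma$, which is bounded, continuous and positive definite. Put
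$$
H_\beta=\sum_{j=1}^m\{1(y=j)-h_j(\gamma)\}\lambda''(\gamma_j)z_jz_j^{\mathrm T}-Z\,\mathcal I(\gamma)Z^{\mathrm T}.
$$
Along any segment, the log-likelihood of one observation is continuously differentiable, and $H_\beta$ gives its second derivative at all but finitely many points. The first term has mean $O(\|\beta-\beta^*\|)$. Hence $\mathbb EH_\beta$ is uniformly negative definite on $\|\beta-\beta^*\|\le\eta$ for small $\eta$. By the uniform law, $\ell_n$ is almost surely strictly concave on this ball for all large $n$.

By (9), the maximum of $\ell_n$ is attained in the ball, and all stationary points lie there. There is thus exactly one. Inequality (9) also keeps every gradient trajectory bounded, so each converges to this point. Since $\eta$ can be arbitrarily small, $\hat\beta_n\to\beta^*$. ∎

Table 1 collects the conclusions.

**Table 1.** Leading behaviour of $\lambda'(s)$ in each tail, and the numbers of categories for which the link is benign.

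| Link | $s\to\infty$ | $s\to-\infty$ | Benign exactly for |
|---|---|---|---|
| Logit | $1$ | $1$ | all $J$ |
| Probit | $s$ | $-s$ | $J=2$ |
| Cloglog | $e^s\log2$ | $1$ | $J=2$ |
| Cauchit | $1/s$ | $-1/s$ | $J=2$ |
| Student $t_\nu$ | $\nu/s$ | $-\nu/s$ | $J=2$ |
| Spliced, $\rho\ge1$ | $\rho/s$ | $\rho$ | $J\le2+1/(\delta c_\rho)$ |

## 5 Numerical illustration

Take the Cauchit odds $\tau(s)=\pi/(\pi/2-\arctan s)-1$, with $J=3$ and $\beta^*=(5,20)$. Use two rows with predictors $(\beta_1,\beta_1+\beta_2,0)$ and $(\beta_2/20,0,0)$. The first row has true probabilities approximately $(0.160,0.830,0.011)$. On the line $\beta_2=20$, its expected log-likelihood takes the following values.

| $\beta_1$ | $-20$ | $-17$ | $-10$ | $5$ |
|---|---|---|---|---|
| Expected log-likelihood | $-1.359$ | $-1.111$ | $-1.160$ | $-0.496$ |

The value at $-17$ exceeds those at both ends of $[-20,-10]$. By Lemma 1, a sufficiently large weight on the second row gives a trap in the plane.

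The cause is the heavy left tail. When $\gamma_1\ll0\ll\gamma_2$, the first category has probability close to $1/(\pi^2|\gamma_1|\gamma_2)$. Once $|\gamma_1|>\gamma_2$, lowering both predictors by the same amount raises this probability, so moving away from the truth can improve the fit.

For the link $g$, no design with three categories has a trap, and a finite maximizer under separation is still possible. In Proposition 2 with $J=3$ and $N=25$, the log-likelihood at $\beta=(3,-3)$ is $25\log(7/9)-\log(2e^3+1)\approx-10.00$. Its limit superior at infinity is at most $25\log(2/3)\approx-10.14$. The logit likelihood has no finite maximizer on the same data.

## 6 Discussion

With three or more categories, the two tails of a reference-ratio link have different effects. A heavy right tail creates the likelihood plateaux that allow finite estimates under separation. It is compatible with a benign likelihood only if it is asymptotically a pure power. A heavy left tail damps observations whose response has a very negative predictor, and it always produces spurious maxima in some design. The spliced links keep the first kind of robustness and give up the second, as Theorem 1(c) shows that every benign link must.

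The cost of a power tail grows with the number of categories. Relative to the right-tail scale $\kappa$, the left tail must decay at a rate of order at least $J^{1/\rho}$. Theorem 3 attains this order for every $\rho>0$ and attains the exact constant for $\rho\ge1$. The exact threshold for $\rho<1$ remains open.

The negative results concern the worst design, and do not say how often traps occur for a given covariate distribution. The guarantees against spurious maxima assume correct specification, and Theorem 4 keeps $p$ fixed. Sample sizes that guarantee a unique root when $p$ grows would be a useful next step.

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8.

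Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Clevert, D.-A., Unterthiner, T. and Hochreiter, S. (2016). Fast and accurate deep network learning by exponential linear units (ELUs). *International Conference on Learning Representations*.

Guerrero, V. M. and Johnson, R. A. (1982). Use of the Box–Cox transformation with binary response models. *Biometrika* 69, 309–314.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems* 29.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society* 45, 377–384.

León, L., Peyhardi, J. and Trottier, C. (2025). GLMcat: an R package for generalized linear models for categorical responses. *Journal of Statistical Software* 114(9).

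Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2747–2774.

Peyhardi, J. (2020). Robustness of Student link function in multinomial choice models. *Journal of Choice Modelling* 36, 100228.

Peyhardi, J., Trottier, C. and Guédon, Y. (2015). A new specification of generalized linear models for categorical responses. *Biometrika* 102, 889–906.

Pratt, J. W. (1981). Concavity of the log likelihood. *Journal of the American Statistical Association* 76, 103–106.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Annals of Statistics* 13, 775–784.

Reid, M., Williamson, R. and Sun, P. (2012). The convexity and design of composite multiclass losses. arXiv:1206.4663.

Sablica, L., Hornik, K. and Rusch, T. (2026a). Tail variation and separation in reference-ratio categorical regression. arXiv:2611.37425.

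Sablica, L., Hornik, K. and Rusch, T. (2026b). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wedderburn, R. W. M. (1976). On the existence and uniqueness of the maximum likelihood estimates for certain generalized linear models. *Biometrika* 63, 27–32.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Lemma 1

Let $C'$ be the sum of $C$ and the closed unit ball orthogonal to $V$. Then $C'\cap V=C$, and $\partial C'\cap V$ is the boundary of $C$ relative to $V$. Put $\mu=\min_Cf$, so that $\min_{C'}(f+NP)\le\mu$ for every $N$.

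If the claim fails, there are $N_n\to\infty$ and $x_n\in\partial C'$ with $f(x_n)+N_nP(x_n)\le\mu$. A limit point $x\in\partial C'$ satisfies $P(x)=0$ and $f(x)\le\mu$. It lies on the relative boundary of $C$, where $f>\mu$. This is a contradiction. ∎

### S1.2 Proof of Lemma 2

Write $\xi=Mu$. Put $t_j=\lambda(a_j+\varepsilon\xi_j)-\lambda(a_j)$ for $j\le m$, and $t_J=0$. Then
$$
d(a,a+\varepsilon\xi)=\log\sum_jh_j(a)e^{t_j}-\sum_jh_j(a)t_j=\tfrac12\operatorname{Var}_{h(a)}(t)+O(\|t\|^3).
$$
Multiplying by $2/\varepsilon^2$ and letting $\varepsilon\to0$ shows that $\bar{\mathcal K}$ contains
$$
\sum_{j=1}^mh_j(a)\lambda'(a_j)^2\xi_j^2-\Big\{\sum_{j=1}^mh_j(a)\lambda'(a_j)\xi_j\Big\}^2.\tag{S1}
$$

The positive function $(\tau^{1/2})'=\tau^{1/2}\lambda'/2$ is integrable at $-\infty$. Hence there is a sequence $s_n\to-\infty$ with $\tau(s_n)\lambda'(s_n)^2\to0$, and then also $\tau(s_n)\lambda'(s_n)\to0$. Since $h_l(a)\le\tau(a_l)$, setting $a_l=s_n$ removes category $l$ from (S1) in the limit.

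Remove all nonreference categories except $k$, and take $a_k=0$. The limit is $\lambda'(0)^2\xi_k^2/4$. Next remove all except $j$ and $k$, with $j\neq k$, and take $a_j=a_k=s$. Dividing by $\lambda'(s)^2$ and letting $s\to\infty$ gives $(\xi_j-\xi_k)^2/4$. The coefficients of these quadratic forms converge, so the limits are locally uniform in $M$. ∎

### S1.3 Proof of Lemma 3

Each $W_x$ is increasing with $W_x(0)=0$. Both terms on the right of (5) are therefore nonnegative, and we may replace $J-2$ by one.

*Upper bound.* Fix $v\ne0$ and put $u=v+\operatorname{sign}(v)$. Then (5) becomes
$$
|e^u-e^v|\,\{|W_y(v)|-|W_x(u)|\}\le e^{-y}|e^u-1|\,|W_x(u)|+e^{-x}|e^v-1|\,|W_y(v)|.
$$
Fix $x$ so large that $e^{-x}|e^v-1|\le|e^u-e^v|/2$. Absorbing the last term shows that $\sup_{y\ge0}|W_y(v)|<\infty$. By monotonicity, the bound is uniform for $v$ in a compact interval.

*Lipschitz bound.* Take $u=1$, $v=1/2$, $y=0$ and $x\ge0$ in (5). Rearranging gives
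$$
(e^{1/2}-1)^2\,W_0(1/2)\le(2e-e^{1/2}-1)\,W_x(1),
$$
so $\inf_{x\ge0}W_x(1)>0$. The definition of $W_x$ gives
$$
W_x'(u)=\frac{\psi'(x+u)}{\psi'(x)}=\frac{W_x(u+1)-W_x(u)}{W_{x+u}(1)}.\tag{S2}
$$
Thus, for each $U>1$, both $W_x(u)$ and $W_x'(u)$ are bounded over $|u|\le U$ and $x\ge U$.

*Convergence.* Let $|v|\le U-1$ and $x,y\ge U$. Put $\eta=e^{-\min(x,y)/2}$ and $u=v+\eta$. Then $e^u-e^v\ge e^{-U}\eta$, while the right side of (5) is $O(\eta^2)$. Hence
$$
W_y(v)\le W_x(v+\eta)+O(\eta)\le W_x(v)+O(\eta),
$$
with constants depending only on $U$ and the link. Interchanging $x$ and $y$ gives the reverse inequality. It follows that $W_x=W+O(e^{-x/2})$ locally uniformly, for a continuous function $W$ with $W(1)>0$.

By (S2),
$$
\frac{\psi'(x+u)}{\psi'(x)}=A(u)+O(e^{-x/2}),\qquad A(u)=\frac{W(u+1)-W(u)}{W(1)},
$$
locally uniformly in $u$. The function $A$ is continuous with $A(0)=1$. Factoring $\psi'(x+u+v)/\psi'(x)$ through $\psi'(x+u)$ gives $A(u+v)=A(u)A(v)$. Therefore $A(u)=e^{\alpha u}$ for some real $\alpha$. ∎

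### S1.4 Proof of Lemma 4

In (4), shift $s$ and $s^*$ by $s_0$ and write $R=q^\rho$, $g=g(s)$ and $g_*=g(s^*)$. Then $K_{1/\rho}=\delta\sup\Phi$, where
$$
\Phi(s,s^*,q)=\frac{(g_*^\rho-q^\rho g^\rho)\{q-1-(s^*-s)/(1+s_+)\}}{(q^\rho-1)(q-1)}.
$$
Convexity of the function in (1) gives $1+(s^*-s)/(1+s_+)\le g_*/g$, with equality when $s,s^*\ge0$. The two factors in the numerator therefore cannot both be negative. It suffices to bound $\Phi$ when both are positive, that is, when
$$
1+\frac{s^*-s}{1+s_+}<q<\frac{g_*}{g}.\tag{S3}
$$
This requires $\min(s,s^*)<0$.

*The case $q>1$.* Here $s^*>s$, so $s<0$. By (S3), $\theta=(s^*-s)/(q-1)$ lies in $(0,1)$, and
$$
\Phi=(1-\theta)\,\frac{g_*^\rho-q^\rho g^\rho}{q^\rho-1}.
$$
Both the function in (1) and its logarithm have derivative at most one. Hence
$$
g_*\le g+\theta(q-1)=q^{-1}(qg)+(1-q^{-1})(\theta q),\qquad g/g_*\ge e^{-(q-1)}.
$$

If $\rho\ge1$, Jensen's inequality gives
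$$
g_*^\rho\le q^{\rho-1}g^\rho+\theta^\rho(q^\rho-q^{\rho-1})\le q^\rho g^\rho+\theta^\rho(q^\rho-1).
$$
Thus $\Phi\le\theta^\rho(1-\theta)\le c_\rho$.

If $\rho<1$, we use $g_*\le q$ to obtain
$$
g_*^\rho-q^\rho g^\rho\le g_*^\rho\{1-e^{-\rho(q-1)}\}\le q^\rho\min(1,q-1).
$$
Concavity of $x\mapsto x^\rho$ gives $q^\rho-1\ge\rho q^\rho(1-q^{-1})$. Thus
$$
\Phi\le\frac{q\min(1,q-1)}{\rho(q-1)}\le\frac2\rho=c_\rho .
$$

*The case $q<1$.* Here $s^*<s$, so $s^*<0$. If $s>0$, put $\tilde q=q(1+s)$. Then (S3) gives $1+s^*<\tilde q<g_*<1$, and since $q<\tilde q$,
$$
\Phi(s,s^*,q)=\frac{(g_*^\rho-\tilde q^\rho)(\tilde q-1-s^*)}{(1+s)(1-q^\rho)(1-q)}\le\Phi(0,s^*,\tilde q).
$$
We may therefore assume $s\le0$. With $t=s-s^*>0$, condition (S3) reads $1-t<q<e^{-t}$, and
$$
\Phi=g^\rho\,\frac{e^{-\rho t}-q^\rho}{1-q^\rho}\Big(\frac t{1-q}-1\Big)\le e^{-\rho t}\Big(\frac t{1-e^{-t}}-1\Big).
$$
Now $t/(1-e^{-t})=t/2+(t/2)\coth(t/2)$, and $x\coth x\le1+\min(x,x^2/3)$ for $x>0$. Consequently
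$$
\Phi\le e^{-\rho t}\min\Big(t,\ \frac t2+\frac{t^2}{12}\Big).
$$
For $\rho<1$, the first bound gives $\Phi\le1/(e\rho)\le c_\rho$. For $\rho\ge1$, maximizing the two terms of the second bound separately gives
$$
\Phi\le\frac1{2e\rho}+\frac1{3e^2\rho^2}<\frac1{4\rho}\le\frac1{\rho(1+1/\rho)^{\rho+1}}=c_\rho.
$$
The last inequality holds because $(1+1/\rho)^{\rho+1}$ is decreasing in $\rho$ and equals four at $\rho=1$. ∎
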